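# Beating enumeration in stochastic programs with integer recourse: a randomized algorithm for fixed technology matrices of rank at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schultz, Stougie and van der Vlerk solve two-stage stochastic programs with continuous first stage, complete integer recourse and $r$ right-hand side scenarios by enumerating candidate points. For a technology matrix of rank $d$, a unit cube of the tender space can contain on the order of $r^d$ candidates. We show that they need not all be inspected. For every fixed rational technology matrix of rank $d\ge3$, a randomized algorithm searches a cube by solving $O(r)$ second-stage problems and spending time $r^{d-\varepsilon}$, up to a factor polynomial in the bit length of the numbers and in the number of first-stage constraints. The constant $\varepsilon>0$ depends only on the number of rows of the matrix. If all constraint matrices are fixed and the continuous relaxation has an optimal solution, the same time bound holds for the whole problem. The proof uses the algorithms for hyperclique detection found in 2026.

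## 1 Introduction

We consider the two-stage stochastic program

$$\min\{cx+Q(x)\ :\ x\in C\},\tag{1}$$

where

$$Q(x)=\sum_{i=1}^r\pi_i\,v(Tx-\xi^i)\tag{2}$$

and

$$v(s)=\min\{\tilde qy\ :\ Wy\ge s,\ y\in\mathbb Z^m_+\}.\tag{3}$$

The feasible set $C=\{x\in\mathbb R^n_+:Ax\ge b\}$ is non-empty, and $A$ has $q$ rows. The technology matrix $T$ has $p$ rows and rank $d$, and $Tx$ is called the tender. Scenario $\xi^i$ occurs with probability $\pi_i$.

The function $Q$ is constant on the cells of an arrangement of hyperplanes in $p$ directions. Schultz, Stougie and van der Vlerk [21, Theorem 3.1] proved that the vertices of these cells in $C$, which they call candidate points, include an optimal solution. Their algorithm confines the search to a bounded level set of the continuous relaxation and evaluates the candidates in that set. A unit cube of the tender space can contain on the order of $r^d$ candidates, so the number of scenarios is an obstacle even when the second-stage problems are easy.

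Ahmed, Tawarmalani and Sahinidis [3] replaced the enumeration by a finite branch-and-bound method in the tender space. For an integer first stage, work starting with Hemmecke and Schultz [15] has led to algorithms whose exponent in $r$ does not depend on the block dimensions [10, 11, 16, 18]. For a continuous first stage and arbitrary $T$, the best bound known to us is that of Brand, Koutecký, Lassota and Ordyniak [7, Theorem 2]. It is $O(r^n)$ for bounded block dimensions and matrix entries, and it also covers mixed-integer recourse. They prove that their class of problems is W[1]-hard in the block dimensions. Special structure can do better: if the first stage splits into independent parts, one for each row of $T$, then the search in a cube is a weighted depth problem for boxes, with exponent $p/2$ for $p\ge3$ [8]. We know of no earlier method with an exponent below $d$ for general $T$.

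This paper gives such a method. Let $T$ be fixed and rational, of rank $d\ge3$, and let the other data be rational. We show that a unit cube can be searched by a randomized algorithm in time $r^{d-\varepsilon}$, apart from $2^pr$ second-stage problems and a factor polynomial in $q$ and in the bit length $B$ of the numbers (Theorem 6.1). The constant $\varepsilon>0$ depends only on $p$. If $A$ and $W$ are also fixed and the continuous relaxation has an optimal solution, the whole problem is solved in time $r^{d-\varepsilon}B^{O(1)}$ (Corollary 6.1). For model (1) this lowers the exponent of [7] for every $n\ge3$, and it gives a faster algorithm whenever $B=r^{o(1)}$. The value of $\varepsilon$ is very small, and we claim no practical speedup.

The source of the saving is the recent theorem that hypercliques can be detected faster than by exhaustive search, due to Fischer [12] and to Alman, Li, Pant, Pratt and Williams [4]; see also [9]. We use it as a black box. These papers note consequences for weighted hypercliques with small edges and for arithmetic progressions, and Alman and Vassilevska Williams [5] had earlier obtained faster algorithms for 3SUM and weighted cliques. Problem (1) has none of these forms. A scenario couples all $p$ directions, the breakpoints are irregularly spaced, and $Q$ depends on inequalities rather than equations. Expressing an inequality by an equation requires rounding, and different rows of $T$ may require very different precisions. The main new step, in Section 5.2, shows that either a single precision governs a substantial part of the search, or a simpler method already saves a power of $r$.

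Several ingredients are borrowed. Cutting space into regions on which interactions between directions disappear is an idea of Overmars and Yap [19]. Section 5.1 combines scaling of weights [22], hashing as used for 3SUM [20], the squaring method of Abboud, Lewi and Williams [2] (see also [1]), and the classical encoding of linear patterns by hypercliques [13]. Splitting lists into parts with uniform branching is a standard device. Lemma 3.2 is a version of the proximity results in [7, 10, 16].

Section 2 gives the assumptions and explains how $Q$ is evaluated. Section 3 arranges the candidates in grids. In Section 4 we cut these grids into blocks, on most of which the objective is additive, and in Section 5 we minimize additive objectives. The parts are assembled in Section 6, and Section 7 lists open questions.

## 2 Function evaluations on a unit cube

### 2.1 Assumptions

We assume throughout:

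(i) $W$ is integral, and for every $s\in\mathbb R^p$ some $y\in\mathbb Z^m_+$ satisfies $Wy\ge s$.

(ii) Some $u\in\mathbb R^p_+$ satisfies $W'u\le\tilde q$.

(iii) All data are rational, and $r\ge2$.

Then $v$ is finite and nondecreasing, $v(s)=v(\lceil s\rceil)$, and $Q$ is lower semicontinuous [21, Section 3].

The matrix $T$, and with it $n$, $p$ and $d$, is regarded as fixed. The numbers supplied to the algorithm are written over a common denominator. We let $B\ge\log_2r$ bound the bit length of this denominator and of each numerator. The notation $O^*(\cdot)$ suppresses a factor polynomial in $B$ and $q$, whose degree and coefficients may depend on $T$. A randomized algorithm is required to succeed with probability at least $2/3$.

### 2.2 Tables

A *unit cube* is a set $U=\prod_{j=1}^p[\kappa_j,\kappa_j+1]$ with $\kappa\in\mathbb Z^p$. Let $\beta^i_j$ be the number in $[\kappa_j,\kappa_j+1)$ that differs from $\xi^i_j$ by an integer. If $Tx\in U$, then

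$$\lceil T_jx-\xi^i_j\rceil=\beta^i_j-\xi^i_j+\mathbf 1[T_jx>\beta^i_j].$$

Consequently

$$Q(x)=\sum_{i=1}^r\varphi_i\big(\mathbf 1[T_1x>\beta_1^i],\dots,\mathbf 1[T_px>\beta_p^i]\big),\tag{4}$$

where $\varphi_i(z)=\pi_i\,v(\beta^i-\xi^i+z)$ for $z\in\{0,1\}^p$. We call the $2^pr$ values of these functions the *table* of $U$. Any method for the second stage can be used to compute it, for instance the Gröbner basis reductions of [21].

**Lemma 2.1** *Given the table of $U$, and after $O^*(r)$ preprocessing, $Q(x)$ can be computed in time $O^*(1)$ for any $x$ of bit length $O(B)$ with $Tx\in U$.*

**Proof.** Expand each $\varphi_i$ as a multilinear polynomial. Then (4) is the total weight of those among $2^pr$ orthants that contain $Tx$. A range tree [6] returns such a sum in $O(\log^pr)$ operations, after $O(r\log^pr)$ operations of preprocessing. □

## 3 Grids of candidates

### 3.1 The candidates in one cube

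Put $S_j=\{\kappa_j,\kappa_j+1,\beta^1_j,\dots,\beta^r_j\}$. The next lemma is the form of [21, Theorem 3.1] that we need.

**Lemma 3.1** *Suppose that (1) has an optimal solution with tender in $U$. Then it has one with tender in $U$ that satisfies $n$ linearly independent equations, each of the form $T_jx=s$ with $s\in S_j$, or $A_lx=b_l$, or $x_l=0$.*

**Proof.** Let $x^*$ be the given solution, and let $t_j$ be the least element of $S_j$ with $t_j\ge T_jx^*$. By (4) and monotonicity, $Q(x)\le Q(x^*)$ on the polyhedron $\{x\in C:\kappa\le Tx\le t\}$. Hence $x^*$ minimizes $cx$ over this polyhedron. The polyhedron is pointed, so a vertex also minimizes $cx$, and this vertex is optimal for (1). □

There are at most $(p+q+n)^n$ ways to choose the $n$ rows in Lemma 3.1. A choice with fewer than $d$ rows of $T$ gives $O(r^{d-1})$ points, and we can afford to evaluate all of them.

Now consider a choice with $d$ rows of $T$, numbered $1,\dots,d$, and put $u=(T_1x,\dots,T_dx)$. Then $x$ is an affine function of $u$. Every $T_jx$ is a linear function of $u$, with coefficients that depend only on $T$ and on these $d$ rows. After clearing denominators, and reusing the names of the scaled quantities, we obtain the *grid problem*

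$$\min\Big\{\bar cu+\sum_{i=1}^r\varphi_i\big(\mathbf 1[a_1u>\beta^i_1],\dots,\mathbf 1[a_pu>\beta^i_p]\big)\ :\ u\in(S_1\times\dots\times S_d)\cap\Pi\Big\}.\tag{5}$$

The polyhedron $\Pi$ expresses $x\in C$ and $Tx\in U$ by $q+n+2p$ inequalities. All numbers in (5) are integers of $O(B)$ bits. The vectors $a_1,\dots,a_p\in\mathbb Z^d$ belong to a finite set determined by $T$, and $a_1,\dots,a_d$ are the unit vectors.

We may assume that every $a_j$ is nonzero. Indeed, a zero row of $T$ has constant indicators, which can be substituted into the $\varphi_i$, and the row can then be replaced by a dummy.

### 3.2 A bounded number of cubes

The continuous relaxation of (1) arises by dropping integrality in (3). In [21], a bounded level set of the relaxation supplies finitely many cubes to be searched. The following lemma makes boundedness unnecessary, and it makes the number of cubes independent of the scenarios.

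**Lemma 3.2** *There is a number $\rho$, depending only on $A$, $T$ and $W$, with the following property. If $x^R$ is optimal for the continuous relaxation, then (1) has an optimal solution $x$ with $\|x-x^R\|_\infty\le\rho$.*

**Proof.** Take $x\in C$ and put $w=x^R-x$. Let $z^i$ be an optimal integer recourse decision for $x$ in scenario $i$, extended by its slacks. Let $\bar z^i$ be the corresponding vector for $x^R$ in the relaxation. Choose a diagonal sign matrix $D_i$ such that $u^i=D_i(\bar z^i-z^i)\ge0$. Then $u^i$ belongs to

$$\{u\ge0:(W,-I)D_iu=Tw\},$$

a pointed polyhedron of dimension at most $m$. By the theorems of Minkowski and Carathéodory, $u^i$ is at least $1/(m+1)$ times some vertex. This vertex is a basic solution, so it equals $M_iw$, where $(W,-I)D_iM_i=T$ and $M_i$ belongs to a finite set $\mathcal M$ of rational matrices determined by $T$ and $W$.

Fix closed orthants containing $w$ and $Aw$. Let $\Gamma$ consist of all $g$ such that $g$ and $Ag$ lie in these respective orthants and $M_ig\ge0$ for all $i$. This rational cone contains $w$, and only finitely many such cones can occur. For each of them, choose nonzero integer generators $g$ such that $Mg$ is integral for all $M\in\mathcal M$. Let $\rho$ be $n(m+1)$ times the largest maximum norm of a generator.

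Suppose that $\|w\|_\infty>\rho$. Write $w$ as a nonnegative combination of at most $n$ generators of $\Gamma$. Some generator $g$ has coefficient at least $m+1$. Therefore $0\le M_ig\le u^i$, and $g$ and $Ag$ lie componentwise between $0$ and $w$ and between $0$ and $Aw$, respectively. It follows that

$$\big(x+g,\ (z^i+D_iM_ig)_i\big)\qquad\text{and}\qquad\big(x^R-g,\ (\bar z^i-D_iM_ig)_i\big)$$

are feasible for the integer problem and the relaxation, respectively. The two moves change the cost by opposite amounts. The second cannot lower it, so the first does not raise it. Moreover, $\|w\|_1$ falls by at least one.

By repetition, every $x\in C$ can be replaced by a feasible point within distance $\rho$ of $x^R$ that is at least as good. Lower semicontinuity gives a minimizer among these points. □

## 4 Additivity on blocks

Put $h=\lceil r^{1/3}\rceil$, and split each of $S_1,\dots,S_d$ into $O(r/h)$ groups of at most $h$ consecutive elements. A product of $d$ groups, one from each set, is a *block*. Its convex hull is its *box*. Different blocks have disjoint boxes.

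**Lemma 4.1** *An affine subspace $F$ of dimension $f$, described by numbers of $O(B)$ bits, meets $O((r/h)^f)$ boxes. They can be listed in time $O^*((r/h)^f)$.*

**Proof.** A non-empty intersection of $F$ with a box has a vertex. This vertex is the unique point of $F$ at which certain $f$ coordinates equal certain endpoints of groups. There are $O((r/h)^f)$ such points. Each lies in at most one box, which is found by binary search. □

Let $H^i_j=\{u:a_ju=\beta^i_j\}$, and let $M\ge h$ be a parameter. We call a block *exceptional* if its box meets

(a) the bounding hyperplane of an inequality of $\Pi$, or

(b) a set $H^i_j\cap H^i_{j'}$ with $a_j$ and $a_{j'}$ linearly independent, or

(c) $H^i_j$ for more than $M$ pairs $(i,j)$.

The other blocks are *ordinary*.

**Lemma 4.2** *The exceptional blocks contain $O^*(r^{d-1/3}+r^dh/M)$ points in total. In time $O^*(r^{d-1/3})$ we can classify all blocks and list the hyperplanes $H^i_j$ that meet each box.*

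**Proof.** By Lemma 4.1, there are $O^*((r/h)^{d-1})$ blocks of type (a) and $O(r(r/h)^{d-2})$ blocks of type (b). The number of incidences between boxes and hyperplanes $H^i_j$ is $O(r(r/h)^{d-1})$, so $O(r(r/h)^{d-1}/M)$ blocks are of type (c). Multiplying by $h^d$ gives the first claim. The second follows from the listing procedure of Lemma 4.1, since $d\ge3$. □

By a *step function* we mean a constant plus a linear combination of functions $y\mapsto\mathbf 1[y>\beta]$. The numbers $\beta$ are its breakpoints.

**Lemma 4.3** *An ordinary block is either contained in $\Pi$ or disjoint from it. On such a block, the objective of (5) equals*

$$\sum_{l=1}^dw_l(u_l)+\sum_{j=d+1}^pg_j(a_ju),\tag{6}$$

*where each $g_j$ is a step function with at most $M$ breakpoints. The functions $w_l$ and $g_j$ have integer values of $O(B)$ bits and can be computed in time $O^*(M)$.*

**Proof.** The first claim holds because (a) fails. Fix a scenario $i$ and write $z_j=\mathbf 1[a_ju>\beta^i_j]$. We claim that each pair $(z_j,z_{j'})$ misses one of its four possible values on the box.

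This is clear if $a_j$ and $a_{j'}$ are parallel. Otherwise, consider the image of the box under $u\mapsto(a_ju-\beta^i_j,\ a_{j'}u-\beta^i_{j'})$. If all four values occurred, this convex set would contain a point $(y,0)$ with $y>0$ and a point $(y',0)$ with $y'\le0$. It would then contain the origin, which is impossible because (b) fails.

Thus the product of one of $z_j,1-z_j$ with one of $z_{j'},1-z_{j'}$ vanishes on the box. This identity expresses $z_jz_{j'}$ as an affine function of $z_j$ and $z_{j'}$ with integer coefficients. By induction on the degree, the multilinear polynomial $\varphi_i$ agrees on the box with an affine function of $z_1,\dots,z_p$. Linear programs of constant size identify the missing values, and hence this affine function.

An indicator is constant on the box unless its hyperplane meets the box. Since (c) fails, only $M$ scenarios need to be processed, and at most $M$ indicators remain. Collect them by direction, and absorb $\bar cu$ and the first $d$ directions into the $w_l$. One evaluation by Lemma 2.1 determines the additive constant. □

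## 5 Minimizing additive objectives

In this section $d\ge3$, and $a_1,\dots,a_p$ are as in Section 3.1. We use the following result; a randomized algorithm suffices for our purposes.

**Theorem 5.1** ([4, 12]) *For every $k\ge4$ there is a $\delta_k\in(0,1]$ with the following property. Given a $(k-1)$-uniform hypergraph on $H$ vertices, one can decide in time $O(H^{k-\delta_k})$ whether it has $k$ vertices all of whose $(k-1)$-subsets are edges.*

We fix the constants

$$k=p^2,\qquad\varepsilon_1=\frac{\delta_k}{2k},\qquad\theta=\frac{\varepsilon_1}{22p^2},\qquad\eta=\frac{\theta^{p+1}}p.\tag{7}$$

We first treat a problem with equations at one precision, then one with several precisions, and finally (6).

### 5.1 One layer of equations

Let $\{1,\dots,d\}\subset I\subset\{1,\dots,p\}$. For each $j\in I$ we are given a list of at most $N$ items. An item $t$ has a key $y(t)$, a label $\lambda(t)$ and a weight $w(t)$, all integers of $O(B)$ bits. The keys within a list are distinct. A *selection* consists of one item $t_j$ from each list, and it is *feasible* if

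$$y(t_j)=\sum_{l=1}^da_{jl}\,y(t_l)\quad(j\in I),\qquad\sum_{j\in I}\lambda(t_j)=0.\tag{8}$$

**Lemma 5.1** *A randomized algorithm finds a feasible selection of least total weight, if one exists, in time $O^*(N^{d-\varepsilon_1})$.*

**Proof.** If $N\le B$ or $N$ is below a suitable constant, try all choices from the first $d$ lists. Assume otherwise.

STEP 1: *Removing the objective.* A constant number of equations of the form $\sum_jf_j(t_j)=0$ can be merged into one, by treating them as digits in a sufficiently large base. We merge the key equations into the labels in this way.

Shift the weights to make them nonnegative. Let $\omega_\nu$ be the minimum of $\sum_j\lfloor w(t_j)/2^\nu\rfloor$ over the feasible selections. If any exist, then $\omega_\nu=0$ for some $\nu=O(B)$, and

$$2\omega_{\nu+1}\le\omega_\nu\le2\omega_{\nu+1}+p.$$

Hence $O(B)$ feasibility tests, each with one more equation merged into the labels, determine $\omega_0$. Repeatedly halving the lists then yields an optimal selection. Each test can be repeated to make its error probability negligible.

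It remains to decide whether some selection has label sum zero. Call such a selection a *solution*. Every solution satisfies the key equations.

STEP 2: *Shortening the labels.* Draw a random prime $P'\in[N^{p+3},2N^{p+3}]$. There are at most $N^p$ label sums, and each nonzero one has $O(B)=O(N)$ prime divisors. With probability $1-o(1)$, none of the nonzero sums is divisible by $P'$. A selection is then a solution exactly when the residues of its labels add up to one of $0,P',\dots,(p-1)P'$.

Put $\gamma=\delta_k/(4k^2)$ and $R=\lceil N^\gamma\rceil$. Write the residues in base $R$, as digit vectors of constant length $D$. A sum of at most $p$ digit vectors has entries in $[0,pR)$, and at most $p^{D+1}$ such vectors represent one of the $p$ target values. We try each of them and subtract it from the vectors in the first list. Every item now carries a vector $z(t)\in\mathbb Z^D$ with entries $O(N^\gamma)$, and the condition is $\sum_jz(t_j)=0$.

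STEP 3: *Shortening the keys.* Draw a random prime $P\in[N,2N]$. Two distinct keys are congruent modulo $P$ with probability $O(B/N)$. Fix a solution, if there is one. By Markov's inequality, with probability at least $1/2$ each of its items shares its key residue with only $O(B)$ items of the same list.

Delete all larger residue classes. Split each list into $O(B)$ parts with distinct residues, and try all combinations of parts. The vectors in list $j$ now define a partial function $z_j$ on $\mathbb Z_P$. We seek $X\in\mathbb Z_P^d$ such that all $z_j(a_jX)$ are defined and

$$\sum_{j\in I}z_j(a_jX)=0.\tag{9}$$

Every such $X$ gives a solution. Conversely, the first $d$ keys of the fixed solution give such an $X$ in one of the trials.

STEP 4: *Passing to pairs.* Equation (9) is equivalent to

$$\sum_{j,j'\in I}\langle z_j(a_jX),z_{j'}(a_{j'}X)\rangle=0.$$

Try all assignments of values to these inner products that have sum zero. There are $O(N^{2\gamma k})$ of them. Each assignment leaves one condition for every ordered pair $(j,j')$: both vectors are defined, and their inner product has the assigned value. Adding vacuous conditions for pairs not contained in $I$, we have $k$ conditions, numbered $\mu=0,\dots,k-1$.

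Condition $\mu$ depends on $X$ only through two linear forms. Since $d\ge3$, these forms vanish on a common nonzero vector $f_\mu\in\mathbb Z^d$. Let $\alpha$ be the largest maximum norm of the $f_\mu$.

STEP 5: *Forming hypergraphs.* Put $H=\lfloor P^{1/k}/(2\alpha)\rfloor$. For $X_0\in\mathbb Z_P^d$, consider the points

$$X_0+\sum_{\mu=0}^{k-1}\zeta_\mu(2\alpha H)^\mu f_\mu,\qquad\zeta\in\{0,\dots,H-1\}^k.\tag{10}$$

These $H^k$ points are distinct modulo $P$. Indeed, in the difference of two of them, the highest nonzero term exceeds the sum of the lower terms in maximum norm. The whole difference has norm less than $(2\alpha H)^k\le P$.

On the points (10), condition $\mu$ does not depend on $\zeta_\mu$. Form a hypergraph with $k$ parts, each a copy of $\{0,\dots,H-1\}$. A choice of one vertex from every part except part $\mu$ is an edge if it satisfies condition $\mu$. This hypergraph is built in time $O^*(H^{k-1})$. Its $k$-vertex cliques correspond exactly to the points (10) that satisfy all conditions. Theorem 5.1, repeated to reduce its error probability, detects one in time $O^*(H^{k-\delta_k})$.

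A uniformly random $X_0$ covers a given $X$ with probability $H^k/P^d$, so $O(P^d/H^k)$ trials cover it with constant probability. The total time is

$$O^*\big(N^{2\gamma k}P^dH^{-\delta_k}\big)=O^*\big(N^{d-\varepsilon_1}\big).$$

A constant number of repetitions of Steps 3–5 makes the probability of missing a solution small. □

### 5.2 Several layers

Let $1\le\sigma_j\le\sigma\le p$ for $j=1,\dots,p$, with $\sigma_j=\sigma$ for $j\le d$. List $j$ now contains at most $M$ distinct weighted strings $t=(t^1,\dots,t^{\sigma_j})$. Entries and weights are integers of $O(B)$ bits. A selection is *feasible* if

$$t_j^s=\sum_{l=1}^da_{jl}\,t_l^s\qquad(j>d,\ s\le\sigma_j).\tag{11}$$

We call $s$ a *layer* and the first $d$ lists *basic*. The strings selected from the basic lists determine all the others.

**Lemma 5.2** *A randomized algorithm finds a feasible selection of least total weight, if one exists, in time $O^*(M^{d-\eta})$.*

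**Proof.** Call list $j$ *uniform* if there are numbers $e_{j,s}\ge0$ such that each of its prefixes of length $s-1$ has at least $M^{e_{j,s}}$ and fewer than $2M^{e_{j,s}}$ extensions to length $s$.

Every list splits into $O(\log^pM)$ uniform lists. To see this, classify the prefixes of length $\sigma_j-1$ by their number of extensions, rounded down to a power of two, and split the list accordingly. Repeat within each part for the next shorter prefixes. Later splits keep intact the subtrees treated earlier.

By trying all combinations of parts, we may assume that all lists are uniform. In particular $\sum_se_{j,s}\le1$ for every $j$. We store the lists as search trees on their prefixes and distinguish four cases.

*Case 1: some basic list $l$ has $\sum_se_{l,s}\le1-\eta$.* Enumerate the $O(M^{d-\eta})$ choices from the basic lists.

*Case 2: there are $j>d$, $l\le d$ and $s\le\sigma_j$ with $a_{jl}\ne0$ and $e_{j,s}\le e_{l,s}-\eta$.* Build the selections one layer at a time, discarding a partial selection as soon as a prefix required by (11) is missing from its list. In every layer other than $s$, extend the $d$ basic prefixes in all possible ways. In layer $s$, extend the prefix in list $j$ and the basic prefixes other than the $l$th, and solve (11) for $t_l^s$. This replaces one branching factor $O(M^{e_{l,s}})$ by $O(M^{e_{j,s}})$. The enumeration therefore has $O(M^{d-\eta})$ nodes.

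Suppose now that neither case applies. Then

$$\sum_se_{l,s}>1-\eta\quad(l\le d),\qquad e_{j,s}>e_{l,s}-\eta\quad(j>d,\ a_{jl}\ne0,\ s\le\sigma_j).\tag{12}$$

Since $\sum_{s\ge1}\theta^s<1-\eta$, some layer $s$ satisfies $\max_{l\le d}e_{l,s}\ge\theta^s$. Let $s^*$ be the last such layer, and put $E=\max_{l\le d}e_{l,s^*}$. By this choice and (7),

$$E\ge\theta^p,\qquad p\eta\le\theta E,\qquad\sum_{s>s^*}e_{l,s}\le2\theta E\quad(l\le d).\tag{13}$$

Call a list $j>d$ *deep* if $\sigma_j\ge s^*$. A *head* is a $d$-tuple of basic prefixes of length $s^*-1$. A head determines the required strings in all nonbasic lists that are not deep. Form a graph on $\{1,\dots,d\}$ by joining $l$ and $l'$ whenever $a_{jl}\ne0\ne a_{jl'}$ for some deep $j$.

*Case 3: the graph is disconnected.* The support of each deep $a_j$ lies in one component. For each component, enumerate the at most $M^{d-1}$ choices of its basic strings, and look up the strings required in its deep lists. For every tuple of prefixes of length $s^*-1$ in that component, record a feasible completion of least weight.

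Then enumerate the heads. There are $O(M^{d-E})$ of them, because one basic list has only $O(M^{1-E})$ prefixes of length $s^*-1$. Given a head, the components are independent, so its best completion is obtained from the records. The time is $O^*(M^{d-1}+M^{d-E})$, which is $O^*(M^{d-\eta})$.

*Case 4: the graph is connected.* Let $j$ be deep and $a_{jl}\ne0$. By (12) and (13),

$$\begin{aligned}
\sum_{s\ge s^*}e_{j,s}&\le1-\sum_{s<s^*}e_{j,s}\le1-\sum_{s<s^*}e_{l,s}+(s^*-1)\eta\\
&\le\sum_{s\ge s^*}e_{l,s}+s^*\eta\le e_{l,s^*}+3\theta E.
\end{aligned}\tag{14}$$

Also $e_{j,s^*}\ge e_{l,s^*}-\theta E$. These inequalities have three consequences.

First, $|e_{l,s^*}-e_{l',s^*}|\le4\theta E$ for adjacent $l$ and $l'$. By connectedness, $e_{l,s^*}\ge(1-4d\theta)E$ for all $l\le d$. The number of heads is therefore $O(M^{d-dE+4d^2\theta E})$.

Second, once a head is fixed, every basic or deep list retains only $O(M^{(1+3\theta)E})$ strings with the required prefix.

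Third, only $O(M^{4\theta E})$ of these strings share any one entry in layer $s^*$.

For each head, split every retained list into $O(M^{4\theta E})$ parts whose entries in layer $s^*$ are distinct, and try all combinations of parts. Use the entries in layer $s^*$ as keys. Merge the equations (11) for the later layers into a label, as in Step 1 above. Lemma 5.1 now applies. The exponent of $M$ in the total time is at most

$$(d-dE+4d^2\theta E)+4p\theta E+(1+3\theta)E(d-\varepsilon_1)\le d-(\varepsilon_1-11p^2\theta)E.$$

By (7) and (13), the right-hand side equals $d-\varepsilon_1E/2$ and is at most $d-\eta$.

Every returned selection can be checked for feasibility. Hence it suffices that one call of Lemma 5.1, on a subproblem containing an optimal selection, succeeds. □

### 5.3 Step functions

**Theorem 5.2** *Let $d\ge3$. Suppose that $u_1,\dots,u_d$ each range over at most $M$ integers, that each $g_j$ has at most $M$ breakpoints, and that all numbers are integers of $O(B)$ bits. Then a randomized algorithm minimizes (6) in time $O^*(M^{d-\eta})$.*

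**Proof.** Fix $j>d$, put $\alpha_j=\|a_j\|_1$, and add $0$ to the breakpoints of $g_j$. For an integer $\nu\ge0$, define

$$z_{j,\nu}(u)=a_j\lfloor u/2^\nu\rfloor,$$

with componentwise rounding. Call an integer $z$ *safe at level $\nu$* if $\nu=0$, or if the interval $[2^\nu(z-\alpha_j),\,2^\nu(z+\alpha_j)]$ contains no breakpoint of $g_j$. We have $|a_ju-2^\nu z_{j,\nu}(u)|\le\alpha_j(2^\nu-1)$. Hence

$$g_j(a_ju)=g_j(2^\nu z)\qquad\text{if }z=z_{j,\nu}(u)\text{ is safe at level }\nu.\tag{15}$$

Let $Z_{j,\nu}$ be the set of integers that are safe at level $\nu$ and lie within distance $3\alpha_j$ of $\beta/2^\nu$ for some breakpoint $\beta$. This set has $O(M)$ elements.

Choose $\bar\nu=O(B)$, $\bar\nu\ge1$, such that $2^{\bar\nu}$ exceeds all $|u_l|$. We claim that every $u$ has a level $\nu<\bar\nu$ with $z_{j,\nu}(u)\in Z_{j,\nu}$. At level $\bar\nu$ we have $|z_{j,\bar\nu}(u)|\le\alpha_j$, so this value is unsafe because of the breakpoint $0$. Take the largest $\nu<\bar\nu$ at which $z_{j,\nu}(u)$ is safe. Some breakpoint is then within $2^{\nu+1}\alpha_j$ of $2^{\nu+1}z_{j,\nu+1}(u)$. The latter number is within $2^\nu\alpha_j$ of $2^\nu z_{j,\nu}(u)$, which proves the claim.

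Now try all $B^{O(1)}$ choices of a level $\nu_j<\bar\nu$ for each $j>d$. Let $\nu^1>\dots>\nu^\sigma=0$ be the distinct numbers among $0$ and the $\nu_j$, and define $\sigma_j$ by $\nu^{\sigma_j}=\nu_j$. If $z=z_{j,\nu_j}(u)$ and $s\le\sigma_j$, then

$$\big\lfloor z/2^{\nu^s-\nu_j}\big\rfloor-o_{j,s}=a_j\lfloor u/2^{\nu^s}\rfloor\tag{16}$$

for an integer $o_{j,s}$ with $|o_{j,s}|\le\alpha_j$, and $o_{j,\sigma_j}=0$. Try all of the constantly many choices of such offsets as well.

For each trial, form an instance of Section 5.2:

- Basic list $l$ contains, for every possible $u_l$, the string $(\lfloor u_l/2^{\nu^s}\rfloor)_{s\le\sigma}$ with weight $w_l(u_l)$.
- List $j>d$ contains, for every $z\in Z_{j,\nu_j}$, the string of left-hand sides of (16) with weight $g_j(2^{\nu_j}z)$.

The strings in a list are distinct, because their last entries are $u_l$ or $z$. In a feasible selection, the last equation for list $j$ says that $z=z_{j,\nu_j}(u)$. By (15), the weight of the selection is therefore the value of (6) at $u$. Conversely, the claim and (16) show that every $u$ gives a feasible selection in some trial. Lemma 5.2 completes the proof. □

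## 6 Algorithm

### 6.1 Searching given cubes

The input includes a collection of $K$ unit cubes, one of which contains the tender of an optimal solution. For instance, one may take the cubes that cover the image under $T$ of a bounded level set as constructed in [21, Section 4]. For each cube we proceed as follows.

1. Compute its table and the data structure of Lemma 2.1.

2. For every choice of rows in Lemma 3.1 that uses fewer than $d$ rows of $T$, evaluate all resulting feasible points with tender in the cube.

3. For every other choice, form the grid problem (5) and classify its blocks with $M=\lceil h^{1+\eta/(2d)}\rceil$.

4. Evaluate all points of $\Pi$ in exceptional blocks. For each ordinary block contained in $\Pi$, construct (6), minimize it by Theorem 5.2, and evaluate the returned point.

The output is the best point evaluated.

**Theorem 6.1** *Assume (i)–(iii), and fix a rational matrix $T$ with $p$ rows and rank $d\ge3$. Suppose that $K$ unit cubes are given, one of which contains the tender of an optimal solution of (1). The algorithm finds an optimal solution with probability at least $2/3$. It solves at most $2^pKr$ second-stage problems and otherwise takes time*

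$$K\,r^{d-\varepsilon}\,(q+B)^{O(1)},\qquad\varepsilon=\frac1{6p^2}\Big(\frac{\delta_{p^2}}{44p^4}\Big)^{p+1}>0.$$

*Here $B\ge\log_2r$ bounds the bit lengths of the data, the cube corners and the table entries, written over a common denominator. The implied constants depend only on $T$.*

**Proof.** Every evaluated point is feasible, and its value is exact. By Lemma 3.1, an optimal solution occurs in part 2 or in one of the grid problems. In the latter case it is either evaluated directly or lies in an ordinary block. By Lemma 4.3 and Theorem 5.2, the call for that block returns an optimal solution with probability at least $2/3$.

Apart from the tables, parts 1–3 take time $O^*(r^{d-1/3})$ per cube. By Lemmas 2.1 and 4.2, the exceptional blocks take time

$$O^*\big(r^{d-1/3}+r^dh^{-\eta/(2d)}\big).$$

The ordinary blocks take time

$$O^*\big((r/h)^dM^{d-\eta}\big)=O^*\big(r^dh^{-\eta/2}\big).$$

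Since $h\ge r^{1/3}$ and $d\le p$, all these terms are $O^*(r^{d-\eta/(6p)})$. By (7), $\eta/(6p)=\varepsilon$. □

### 6.2 Fixed constraint matrices

**Corollary 6.1** *Fix $A$, $T$ and $W$. Assume (i)–(iii), and suppose that the continuous relaxation has an optimal solution. If $d\ge3$, a randomized algorithm solves (1) in total time $r^{d-\varepsilon}B^{O(1)}$, where $B\ge\log_2r$ bounds the bit lengths of $b$, $c$, $\tilde q$, $\xi^i$ and $\pi_i$ over a common denominator. If $n\ge3$, the time $r^{n-\varepsilon}B^{O(1)}$ suffices whatever the rank of $T$.*

**Proof.** The epigraph of the relaxed objective over $C$ is a polyhedron in $\mathbb R^{n+1}$, defined by inequalities of bit length $O(B)$. A separation query takes $r$ linear programs of fixed size. The ellipsoid method [14] therefore finds an optimal $x^R$ of polynomial bit length in time $rB^{O(1)}$.

By Lemma 3.2, a constant number of cubes around $Tx^R$ suffices. Each table entry is an integer program of fixed dimension, solvable in time $B^{O(1)}$ [17]. For $d\ge3$, apply Theorem 6.1. For $d\le2$, evaluating all points of Lemma 3.1 takes time $r^2B^{O(1)}$, which is within the second bound. □

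**Remark 6.1** The recourse costs may depend on the scenario, and so may the pair $(T,W)$ if it ranges over a fixed finite family, provided that (i) and (ii) hold in every scenario. Stack the possible technology matrices into one matrix, which then defines $p$ and $d$. Formula (4) still holds, with each $\varphi_i$ ignoring the rows that do not belong to its scenario. In Lemma 3.2, let $\mathcal M$ contain the matrices for all members of the family. The remaining arguments are unchanged.

## 7 Concluding remarks

The candidate set of Schultz, Stougie and van der Vlerk locates an optimal solution, but its size is not a lower bound on the work needed to find one. For rational data of moderate bit length and any fixed technology matrix of rank at least three, a power of the number of scenarios can be saved. Theorem 5.1 is the only recent result used in the proof, and any increase in $\delta_k$ carries over to $\varepsilon$.

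Rank two is not covered. Step 4 of Lemma 5.1 needs a direction on which two given linear forms both vanish, and in the plane there may be none. Mixed-integer recourse, which [7] allows, is not covered either, because the objective on a block is then no longer a sum of step functions. It also remains open whether the saving can be made independent of $p$, and whether it can be obtained with a number of arithmetic operations that does not depend on $B$.
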